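\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\inte}{int}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Sharp conditions for the global stability of consensus systems with a nonlinear input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Wirth, Corless and Shorten proved that a strongly ergodic consensus system with a common nonlinear input inherits global asymptotic stability from its scalar Lur'e system, provided that the input is Lipschitz near consensus and the scalar system has a uniform inward drift. We determine how far these assumptions can be weakened. For each strongly ergodic network, each concave modulus of continuity $\omega$, and each nonincreasing lower bound on the dissipation of the scalar system, we give a necessary and sufficient condition for stability to be inherited by all inputs in the corresponding class. When no dissipation bound is imposed, the condition is $\sum_k\omega(\omega(\tau(k)))<\infty$, where $\tau(k)$ is the Dobrushin coefficient of the first $k$ averaging steps. In particular, Lipschitz and H\"older inputs need no drift assumption on exponentially ergodic networks. We also characterise the scalar systems whose stability is inherited on all strongly ergodic networks, for all continuous inputs that approach their consensus values uniformly. The results cover attracting intervals as well as fixed points, and are applied to optimised consensus.
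\end{abstract}

\section{Introduction}

The subject of this paper is the system
\begin{equation}\label{eq:sys}
x(k+1)=P(k)x(k)+G(x(k))e,\qquad k=0,1,2,\dots,
\end{equation}
with state $x(k)\in\R^n$, $n\ge2$. The matrices $P(k)$ are row stochastic, $e$ is the vector of ones, and $G:\R^n\to\R$ is continuous. Each agent averages over its neighbours and adds a signal that is broadcast to the whole group. Such schemes are used to impose a constraint on the consensus value or to steer it to an optimum \cite{KCS,LWCS}. On the consensus line, \eqref{eq:sys} becomes the scalar Lur'e system
\begin{equation}\label{eq:lure}
y(k+1)=h(y(k)),\qquad h(y):=y+G(ye).
\end{equation}
We say that $G$ \emph{induces} $h$. The question is when global stability passes from \eqref{eq:lure} to \eqref{eq:sys}.

The main theorem of Liu, Wirth, Corless and Shorten \cite{LWCS} gives a sufficient condition. Suppose that $\{P(k)\}$ is strongly ergodic, that $y^*$ is a globally asymptotically stable fixed point of $h$, and that
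\begin{itemize}
\item[(L)] $G$ is Lipschitz on a tube of constant width around the consensus line;
\item[(D)] there are $r_0,\gamma_0>0$ with $|h(y)|\le|y|-\gamma_0$ for $|y|\ge r_0$.
\end{itemize}
Then $y^*e$ is globally asymptotically stable for \eqref{eq:sys}.

We show that this theorem is one endpoint of a trade-off between the regularity of $G$, the dissipation of $h$, and the speed of the network, and we determine the trade-off exactly. Regularity near consensus is measured by a modulus $\omega$. Dissipation is measured by a margin $\gamma(r)$, which records how far $h$ moves a suitable interval containing $[-r,r]$ into its own interior. Speed is measured by the decay of disagreement under averaging, whose worst case is the Dobrushin coefficient $\tau(k)$. For strongly ergodic networks we prove the following.
\begin{itemize}
\item Theorem~\ref{t:main} gives, for each network, a necessary and sufficient condition for stability to be inherited by all inputs with modulus $\omega$ and margin $\gamma$. The theorem of \cite{LWCS} is contained in the case $\omega(t)=t$, $\gamma\equiv1$.
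\item Theorem~\ref{t:nodrift} shows that (D) can be deleted for all inputs with modulus $\omega$ if and only if
\[
\sum_k\omega\big(\omega(\tau(k))\big)<\infty .
\]
The constant in front of the modulus may even grow like $\|x\|^{1/2}$, and this exponent is sharp.
\item Theorem~\ref{t:allnet} fixes $h$, which need only be continuous. Stability is inherited on every network, by every input that approaches its consensus values uniformly, if and only if $h$ has a constant margin.
\end{itemize}
Necessity always refers to the stated class: when a condition fails, we construct a system in the class with an unbounded solution. Other members of the class may of course be stable.

The proofs rest on a feature of the real line. Although $h$ may expand distances, a disturbance is in effect amplified by $h$ only once, as far as the size of the solution is concerned. One factor $\omega$ above converts disagreement into a disturbance, and the second accounts for this single amplification.

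\subsection{Comments on related literature}

\begin{itemize}
\item[(i)] \emph{Consensus with feedback.} The closest work is \cite{LWCS}, and we know of no later weakening of (L) and (D) for general systems \eqref{eq:sys}. We use its splitting of the state into mean and disagreement, and Lemma~\ref{l:local} adapts its local stability and limit set arguments. Local synchronisation results for time-varying networks, allowing general attractors, are due to Lu, Atay and Jost \cite{LAJ}.

\item[(ii)] \emph{Cascades.} The principle that convergence under a vanishing input reduces to boundedness is well known \cite{Sontag}. For discrete-time cascades and triangular maps see \cite{LN,CGM}, and for Lur'e systems with converging inputs see \cite{BGLT}. The idea of balancing the decay of the driving system against the growth of the coupling appears in \cite{PL,AAS,LN}, where sufficient conditions are expressed through Lyapunov functions or integral gains of the driven system. Here no such function is assumed. The required estimate follows from scalar attractivity, and the resulting conditions have converses.

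\item[(iii)] \emph{Scalar maps.} Testing global attractivity by means of the second iterate goes back to Coppel \cite{Coppel}; see also \cite{Sedaghat,DMM} and the enveloping method of Cull \cite{Cull}. Lemma~\ref{l:scalar} belongs to this circle of ideas, and we claim no novelty for it. The new ingredients are the disturbance estimate of Lemma~\ref{l:growth} and the constructions showing that the resulting criteria are exact.
\end{itemize}

\section{Notation, Conventions and Preliminary Results}

\subsection{Notation}

We write $\|\cdot\|$ for the maximum norm, $e_1,\dots,e_n$ for the standard basis, and
\[
\bar x:=\tfrac1n e^Tx,\qquad V(x):=\max_i x_i-\min_i x_i .
\]
Further, $t^+:=\max\{t,0\}$, $\sat(t):=\max\{-1,\min\{1,t\}\}$, and $h^k$ is the $k$th iterate of $h$.

A \emph{modulus} is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. It is nondecreasing and subadditive, and $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. The composition
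\[
\omega_2:=\omega\circ\omega
\]
is again a modulus. For $q\ge0$, let $\cG(\omega,q)$ be the set of continuous $G:\R^n\to\R$ for which there are $\varepsilon,L>0$ with
\begin{equation}\label{eq:class}
|G(x)-G(x')|\le L\,(1+\|x\|+\|x'\|)^q\,\omega(\|x-x'\|)
\quad\text{whenever } V(x),V(x')\le\varepsilon .
\end{equation}
Condition (L) is the case $\omega(t)=t$, $q=0$. H\"older inputs are covered by $\omega(t)=t^\alpha+t$, $0<\alpha\le1$.

Compact intervals are nonempty and may be single points. An interval $Y$ is \emph{invariant} if $h(Y)\subset Y$. It is \emph{attracting} if it is compact and invariant, and $\dist(h^k(y),Y)\to0$ for every $y\in\R$. The dynamics inside $Y$ are unrestricted. The set $Ye:=\{ye:y\in Y\}$ is \emph{globally asymptotically stable} (GAS) for \eqref{eq:sys} if it is Lyapunov stable and $\dist(x(k),Ye)\to0$ for every solution. The initial time is $0$.

For a compact interval $[a,b]$ put
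\[
m([a,b]):=\min\big\{\min h([a,b])-a,\ b-\max h([a,b])\big\}.
\]
Let $\gamma:[0,\infty)\to(0,\infty)$ be nonincreasing. We say that $h$ \emph{has margin $\gamma$} if there is $c>0$ such that, for every $r\ge0$, some compact interval $I\supset[-r,r]$ satisfies $m(I)\ge c\gamma(r)$. For $\gamma\equiv1$ we speak of a \emph{constant margin}.

Condition (D) implies a constant margin, since it gives $m([-r,r])\ge\gamma_0$ for large $r$. The converse is false: the map with $h(y)=-2y$ for $y\ge0$ and $h(y)=-y/4$ for $y\le0$ violates (D), while $m([-3r,r])=r/4$.

\subsection{Facts about consensus}

The function $V$ is a seminorm with $V(x+te)=V(x)$ and $V(x)\le2\|x\|$. For row stochastic $P$,
\begin{equation}\label{eq:basic}
V(Px)\le V(x),\qquad \|x-\bar xe\|\le V(x),\qquad |\overline{Px}-\bar x|\le V(x).
\end{equation}
Let $\Phi(0):=\Id$ and $\Phi(k):=P(k-1)\cdots P(0)$. For $u\in\R^n$ define
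\[
v_u(k):=V(\Phi(k)u),\qquad \tau(k):=\max\{v_u(k):V(u)\le1\}.
\]
Both sequences are nonincreasing, and $\tau(k)$ is the Dobrushin coefficient of $\Phi(k)$. The maximum may be taken over $u\in[0,1]^n$, so
\begin{equation}\label{eq:tau}
v_u(k)\le V(u)\tau(k),\qquad \tau(k)\le\sum_{i=1}^n v_{e_i}(k).
\end{equation}
We call $\{P(k)\}$ \emph{strongly ergodic} if $\tau(k)\to0$. By \cite{CS} this is equivalent to convergence of $\Phi(k)$ to a matrix with identical rows. It is \emph{exponentially ergodic} if $\tau(k)$ decays exponentially. Given a modulus $\omega$, we set
\[
S_u(k):=1+\sum_{j=0}^{k-1}\omega_2(v_u(j)).
\]

\subsection{Facts about scalar maps}

\begin{lem}\label{l:scalar}
Let $h:\R\to\R$ be continuous and let $Y=[y_-,y_+]$ be invariant. Then $Y$ is attracting if and only if
\begin{equation}\label{eq:sign}
h(y)<y,\ h^2(y)<y\ \text{ for } y>y_+,\qquad
h(y)>y,\ h^2(y)>y\ \text{ for } y<y_- .
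\end{equation}
In that case the following hold.
\begin{itemize}
\item[(i)] For every compact interval $J\supset Y$, the set $J\cup h(J)$ is an invariant compact interval.
\item[(ii)] Every neighbourhood of $Y$ contains a compact interval $T$ with $Y\cup h(T)\subset\inte T$.
\end{itemize}
\end{lem}

\begin{proof}
Let $Y$ be attracting and let $f$ be $h$ or $h^2$. Since $f$ has no fixed point outside $Y$, the sign of $f(y)-y$ is constant on $(y_+,\infty)$. If it were positive, the orbits of $f$ starting there would increase and would not approach $Y$. The left side is symmetric, so \eqref{eq:sign} holds. From now on assume only \eqref{eq:sign}.

(i) Both $J$ and $h(J)$ contain $h(Y)$, so their union is a compact interval. It suffices to consider a point $w=h(y)\notin J$ with $y\in J$, and by symmetry we may take $w>\max J$. As $h(y)>y$ and $h(y)\notin Y$, we have $y<y_-$. Hence $y<h^2(y)=h(w)<w$, and $h(w)\in J\cup h(J)$.

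(ii) Take $b>y_+$ and $J=[y_-,b]$. Then $h<b$ on $J$, so $J\cup h(J)=[a_0,b]$ for some $a_0\le y_-$. A point $w\in[a_0,y_-)$ equals $h(y)$ for some $y\in(y_+,b]$, and so $h(w)<y\le b$. Thus $h<b$ on $[a_0,b]$, and by continuity on $T=[a,b]$ for all $a<a_0$ close to $a_0$. Also $h\ge a_0$ on $[a_0,b]$ by (i), and $h(y)>y$ on $[a,a_0)$. Hence $h(T)\subset\inte T$. Finally, $a_0\to y_-$ as $b\downarrow y_+$.

It remains to prove attractivity. By (i), each point lies in an invariant compact interval $I$. The nested intervals $h^k(I)$ shrink to an interval $[a,b]$ with $h([a,b])=[a,b]$. Suppose that $b>y_+$. Then $b=h(w)$ with $w\in[a,b]$, and \eqref{eq:sign} forces $w<y_-$. So $a<y_-$, and in the same way $a=h(y')$ with $y'\in(y_+,b]$. Since $h(y')\le w<h(y_+)$, there is $y\in(y_+,y']$ with $h(y)=w$. This gives the contradiction $b=h^2(y)<y\le b$. Hence $b\le y_+$, and likewise $a\ge y_-$.
\end{proof}

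\section{Consensus under Feedback}

Since $P(k)e=e$, the vector $x(k)-\Phi(k)x(0)$ is a multiple of $e$. Every solution of \eqref{eq:sys} therefore satisfies
\begin{equation}\label{eq:cascade}
V(x(k))=v_{x(0)}(k),\qquad \bar x(k+1)=h(\bar x(k))+d(k),
\end{equation}
where $d(k):=\overline{P(k)x(k)}-\bar x(k)+G(x(k))-G(\bar x(k)e)$. By \eqref{eq:basic},
\begin{equation}\label{eq:d}
|d(k)|\le V(x(k))+|G(x(k))-G(\bar x(k)e)| .
\end{equation}
The solution starting at $ye$ is $h^k(y)e$. So, for a compact invariant interval $Y$, the set $Ye$ can be GAS only if $Y$ is attracting.

\subsection{Local Stability Results}

The first lemma reduces the problem to boundedness. It needs only continuity of $G$.

\begin{lem}\label{l:local}
Let $G$ be continuous and let $Y$ be an attracting interval of $h$.
\begin{itemize}
\item[(i)] Every neighbourhood of $Ye$ contains a bounded open neighbourhood $N$ of $Ye$ that is mapped into itself by $x\mapsto Px+G(x)e$ for all row stochastic $P$.
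\item[(ii)] If $\{P(k)\}$ is strongly ergodic and every solution of \eqref{eq:sys} is bounded, then $Ye$ is GAS. Moreover, the solutions starting in a compact set are uniformly bounded and converge uniformly.
\end{itemize}
\end{lem}

\begin{proof}
(i) Take $T$ from Lemma~\ref{l:scalar}(ii), so that $m(T)>0$, and let
\[
N:=\{x:\bar x\in\inte T,\ V(x)<\eta\}.
\]
As $G$ is uniformly continuous on bounded sets, $V(x)+|G(x)-G(\bar xe)|<m(T)$ on $N$ for small $\eta>0$. Invariance follows from \eqref{eq:basic}, \eqref{eq:cascade} and \eqref{eq:d}. By the choice of $T$ and $\eta$, the set $N$ can be placed in any neighbourhood of $Ye$.

(ii) Fix such an $N$. Since $V(x(k))\to0$, a bounded solution has a subsequence $x(k_i)\to ye$ with $y\in\R$. Using $\|Px-te\|\le\|x-te\|$ and the continuity of $G$, induction on $l$ gives $x(k_i+l)\to h^l(y)e$ for each fixed $l$. For large $l$ this limit lies in $N$. So the solution enters $N$ and stays there. Together with (i), this proves that $Ye$ is GAS.

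The sets $\{x(0):x(k)\in N\}$ are open, increase with $k$, and cover $\R^n$. Any compact set lies in one of them, which gives the uniform statements.
\end{proof}

\subsection{Global Stability Results}

We begin with two lemmas. The first limits the speed at which a solution can move outwards.

\begin{lem}\label{l:growth}
Let $G\in\cG(\omega,q)$ with $0\le q\le1$ and constants $\varepsilon,L$, and suppose that $h$ has an attracting interval $Y$. There is $B>0$ with the following property. For every solution of \eqref{eq:sys} and every $k_0$ with $V(x(k_0))\le\varepsilon$, there is $r_{k_0}\ge1$ such that
\[
|\bar x(k)|\le r_k\quad(k\ge k_0),\qquad\text{where}\quad
r_{k+1}:=r_k+B\,r_k^{2q}\,\omega_2\big(V(x(k))\big).
\]
\end{lem}

\begin{proof}
Put $B_1:=1+L(3+\varepsilon)$, $B_2:=1+L(3+B_1\omega(\varepsilon))$ and $B:=B_1B_2$. We construct invariant compact intervals $I_k$ with
\[
Y\cup\{\bar x(k)\}\subset I_k\subset[-r_k,r_k].
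\]
Lemma~\ref{l:scalar}(i) provides $I_{k_0}$, and we choose $r_{k_0}\ge1$ accordingly.

Given $I_k$, write $r=r_k$ and $v=V(x(k))\le\varepsilon$. By \eqref{eq:class} and \eqref{eq:d},
\[
|d(k)|\le v+L(1+2r+\varepsilon)^q\omega(v)\le B_1r^q\omega(v)=:\delta .
\]
Note that $\delta\le B_1\omega(\varepsilon)r$. Since $h(\bar x(k))\in I_k$, the interval $J:=I_k+[-\delta,\delta]$ contains $\bar x(k+1)$. Set $I_{k+1}:=J\cup h(J)$, which is invariant by Lemma~\ref{l:scalar}(i).

Each $y'\in J$ is within $\delta$ of some $y\in I_k$. For this $y$ we have $h(y)\in I_k$ and
\[
|h(y')-h(y)|\le\delta+L(1+2r+\delta)^q\omega(\delta)
\le B_2r^q\omega(\delta)\le Br^{2q}\omega_2(v).
\]
The right-hand side also bounds $\delta$. So every point of $I_{k+1}$ is within $Br^{2q}\omega_2(v)$ of $I_k$, which completes the induction.
\end{proof}

For $q=0$ the lemma gives $|\bar x(k)|=O(S_{x(0)}(k))$. The second lemma shows that this order of growth is attained whenever it is unbounded. The network is prescribed, and the input is time-invariant.

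\begin{lem}\label{l:escape}
Let $\{P(k)\}$ be row stochastic, let $\omega$ be a modulus, and let $C\ge2$. Suppose that $S_u(k)\to\infty$ for some $u\in\R^n$. Then there is $G\in\cG(\omega,0)$ such that
\begin{itemize}
\item[(i)] $\{0\}$ is attracting for the induced map $h$;
\item[(ii)] for each $k$, some compact interval $I\supset[-CS_u(k+1),CS_u(k+1)]$ has $m(I)\ge\omega(v_u(k))$;
\item[(iii)] some solution of \eqref{eq:sys} satisfies $|\bar x(k)|\ge CS_u(k)$ for all $k$.
\end{itemize}
\end{lem}

\begin{proof}
Put
\[
\delta_k:=\omega(v_u(k)),\qquad \Delta_k:=C\omega(\delta_k),\qquad
z_k:=\Delta_0+CS_u(k),\qquad \Omega(t):=t+2C\omega(t).
\]
The sequences $\delta_k$ and $\Delta_k$ are nonincreasing, and they are positive because $S_u$ is unbounded. Moreover,
\[
z_{k+1}=z_k+\Delta_k,\qquad z_k\ge\Delta_k\ge2\delta_k,\qquad z_k\ge CS_u(k+1),\qquad z_k\to\infty .
\]
For $t\ge0$ define
\[
\varphi_k(t):=z_{k+1}-2\delta_k-\Omega\big((z_k-t)^+\big).
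\]
These functions are nondecreasing, and $|\varphi_k(t)-\varphi_k(t')|\le\Omega(|t-t'|)$ by subadditivity. They satisfy
\begin{align}
\varphi_k(t)&\le\min\{t,z_k\}+\Delta_k-2\delta_k, \label{eq:A}\\
\varphi_j(s)&\le s-\Delta_k\qquad\text{if } j>k \text{ and } s\le z_{k+1}-\delta_k. \label{eq:B}
\end{align}
Inequality \eqref{eq:A} follows from $\Omega(t)\ge t$. In \eqref{eq:B} we have $z_j-s\ge\delta_k$, so $\Omega(z_j-s)\ge z_j-s+2\Delta_k$. Hence $\varphi_j(s)\le s+\Delta_j-2\Delta_k\le s-\Delta_k$.

Since $\Omega(t)\ge5t$ and $z_{k+1}\le2z_k$, we also have $\varphi_k(t)\le5t-3z_k$. So $\varphi_k(0)<0$, and $\varphi_k(t)\to-\infty$ as $k\to\infty$ for fixed $t$. We may therefore define
\[
H_i(t):=\max\big(\{0\}\cup\{\varphi_k(t):k\equiv i \bmod 2\}\big),\qquad i=0,1 .
\]
Each $H_i$ is nondecreasing, vanishes at $0$, and satisfies $|H_i(t)-H_i(t')|\le\Omega(|t-t'|)$. Let
\[
h(y):=\begin{cases}-H_0(y),&y\ge0,\\ H_1(-y),&y\le0,\end{cases}
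\qquad
G(x):=h(\bar x)-\bar x-3\sat(\bar x)\,\omega(V(x)).
\]
Then $h$ is nonincreasing and $G$ induces $h$. From
\[
|h(y)-h(y')|\le2(1+2C)\,\omega(|y-y'|),\qquad
|\omega(V(x))-\omega(V(x'))|\le2\omega(\|x-x'\|)
\]
we obtain $G\in\cG(\omega,0)$, with $\varepsilon=1$.

(i) There are no $t,s\ge0$ and $j\ne k$ with $s\le\varphi_k(t)$ and $t\le\varphi_j(s)$. To see this, assume by symmetry that $j>k$. Then \eqref{eq:A} gives $s\le z_{k+1}-2\delta_k$ and $s\le t+\Delta_k-2\delta_k$. Now \eqref{eq:B} gives $t\le s-\Delta_k\le t-2\delta_k$, which is impossible.

Let $t>0$ and $s=H_i(t)$. If $H_{1-i}(s)\ge t$, then $s>0$. So $s=\varphi_k(t)$ and $t\le\varphi_j(s)$ for some $j,k$ of opposite parity, which has just been excluded. Hence $0\le H_{1-i}(H_i(t))<t$ for all $t>0$. It follows that $h^{2l}(y)$ tends monotonically to $0$ for every $y$, and the odd iterates tend to $0$ by continuity.

(ii) Fix $k$, let $i$ be its parity, and put $s:=z_{k+1}-\delta_k\ge z_k$. We claim that
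\begin{equation}\label{eq:marg}
H_i(z_k)\le s-\delta_k,\qquad H_{1-i}(s)\le z_k-\delta_k .
\end{equation}
Both right-hand sides are nonnegative, so it suffices to bound the $\varphi_j$. For the first inequality, $\varphi_j(z_k)\le z_{j+1}-2\delta_j\le s-\delta_k$ if $j\le k$, while \eqref{eq:B} gives $\varphi_j(z_k)\le z_k-\Delta_k\le s-\delta_k$ if $j>k$. For the second, $\varphi_j(s)\le z_{j+1}-2\delta_j\le z_k-\delta_k$ if $j<k$, while \eqref{eq:B} gives $\varphi_j(s)\le s-\Delta_k=z_k-\delta_k$ if $j>k$.

Let $I$ be the interval with endpoints $(-1)^kz_k$ and $(-1)^{k+1}s$. It contains $[-z_k,z_k]$. Since $h$ is nonincreasing, \eqref{eq:marg} says that $m(I)\ge\delta_k$.

(iii) Start at $x(0)=u+(z_0-\bar u)e$. Then $\bar x(0)=z_0$ and $V(x(k))=v_u(k)$. By \eqref{eq:basic},
\[
\bar x(k+1)=h(\bar x(k))-3\sat(\bar x(k))\,\delta_k+\theta_k,\qquad |\theta_k|\le v_u(k)\le\delta_k .
\]
Suppose that $(-1)^k\bar x(k)\ge z_k$. As $z_k\ge1$, we obtain
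\[
(-1)^{k+1}\bar x(k+1)\ge\varphi_k(z_k)+3\delta_k-\delta_k=z_{k+1}.
\]
The assertion follows by induction.
\end{proof}

We can now prove the main result.

\begin{thm}\label{t:main}
Let $\{P(k)\}$ be strongly ergodic, let $\omega$ be a modulus, and let $\gamma:[0,\infty)\to(0,\infty)$ be nonincreasing. The following are equivalent.
\begin{itemize}
\item[(a)] Whenever $G\in\cG(\omega,0)$ induces a map with margin $\gamma$ and an attracting interval $Y$, the set $Ye$ is GAS for \eqref{eq:sys}.
\item[(b)] Statement (a) holds for $Y=\{0\}$.
\item[(c)] For all $u\in\R^n$ and $C\ge1$,
\begin{equation}\label{eq:crit}
\liminf_{k\to\infty}\ \frac{\omega(v_u(k))}{\gamma\big(CS_u(k)\big)}=0 .
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
Clearly (a) implies (b).

(c)$\Rightarrow$(a). Consider a solution, put $u=x(0)$, and choose $k_0$ with $v_u(k_0)\le\varepsilon$. By Lemma~\ref{l:growth} with $q=0$ and by \eqref{eq:d}, there is $C\ge1$ such that
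\[
|\bar x(k)|\le CS_u(k),\qquad |d(k)|\le(1+L)\,\omega(v_u(k))\qquad(k\ge k_0).
\]
Let $c$ be the constant in the definition of the margin. By \eqref{eq:crit} there is $k_1\ge k_0$ with
\[
(1+L)\,\omega(v_u(k_1))\le c\gamma(CS_u(k_1)).
\]
Choose a compact interval $I\supset[-CS_u(k_1),CS_u(k_1)]$ with $m(I)\ge c\gamma(CS_u(k_1))$. Then $\bar x(k_1)\in I$. Since $v_u$ is nonincreasing, $|d(k)|\le m(I)$ for all $k\ge k_1$. By \eqref{eq:cascade}, $\bar x(k)$ remains in $I$. Thus every solution is bounded, and Lemma~\ref{l:local} applies.

(b)$\Rightarrow$(c). Suppose that \eqref{eq:crit} fails for some $u$ and $C$. Increasing $C$ does not decrease the quotient, so we may assume $C\ge2$. The nonincreasing sequence $v_u$ cannot vanish, and so there is $c>0$ with
\[
\omega(v_u(k))\ge c\gamma(CS_u(k))\qquad\text{for all }k .
\]
The left side tends to $0$, while $\gamma$ is positive and nonincreasing. Hence $S_u(k)\to\infty$. Lemma~\ref{l:escape} gives $G\in\cG(\omega,0)$ for which $\{0\}$ is attracting and \eqref{eq:sys} has an unbounded solution.

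It remains to check that $h$ has margin $\gamma$. Given $r\ge0$, let $k$ be the least index with $CS_u(k+1)\ge r$, and take $I\supset[-r,r]$ from Lemma~\ref{l:escape}(ii). If $k\ge1$, then $CS_u(k)<r$, and so $m(I)\ge c\gamma(CS_u(k))\ge c\gamma(r)$. If $k=0$, then $m(I)\ge\omega(v_u(0))\gamma(r)/\gamma(0)$. Thus (b) fails.
\end{proof}

For $\gamma\equiv1$, condition \eqref{eq:crit} holds on every strongly ergodic network. This recovers the theorem of \cite{LWCS}, now with an arbitrary modulus in (L) and a constant margin in place of (D). For power laws the criterion yields an explicit critical rate.

\begin{cor}\label{c:power}
Let $\{P(k)\}$ be strongly ergodic, $\omega(t)=t^\alpha+t$ with $0<\alpha\le1$, and $\gamma(r)=(1+r)^{-p}$ with $p>0$. Put
\[
\beta:=\frac{p}{\alpha(1+\alpha p)} .
\]
The statements of Theorem~\ref{t:main} hold if $\tau(k)=o(k^{-\beta})$. They fail if there are $u\in\R^n$ and $c>0$ with $v_u(k)\ge c(k+1)^{-\beta}$ for all $k$.
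\end{cor}

\begin{proof}
On bounded sets, $\omega(t)$ and $\omega_2(t)$ are comparable to $t^\alpha$ and $t^{\alpha^2}$. We have $1-\alpha^2\beta>0$ and $p(1-\alpha^2\beta)=\alpha\beta$. In the first case \eqref{eq:tau} gives $\omega(v_u(k))=o(k^{-\alpha\beta})$ and $S_u(k)=O(k^{1-\alpha^2\beta})$, so the quotient in \eqref{eq:crit} tends to $0$. In the second case these two quantities are bounded below by positive multiples of the same powers, so the quotient stays away from $0$.
\end{proof}

Next we determine when no dissipation assumption is needed at all.

\begin{thm}\label{t:nodrift}
Let $\{P(k)\}$ be strongly ergodic and let $\omega$ be a modulus. Consider the statement
\begin{itemize}
\item[$(R_q)$] whenever $G\in\cG(\omega,q)$ induces a map with an attracting interval $Y$, the set $Ye$ is GAS for \eqref{eq:sys}.
\end{itemize}
For $0\le q\le1/2$, statement $(R_q)$ holds if and only if
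\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\omega\big(\omega(\tau(k))\big)<\infty .
\end{equation}
For $q>1/2$, it fails whenever there are $u\in\R^n$ and $c,\lambda>0$ with $v_u(k)\ge c\lambda^k$ for all $k$. In both cases the counterexamples can be chosen with $Y=\{0\}$.
\end{thm}

\begin{proof}
Let $q\le1/2$. If \eqref{eq:sum} holds, then $\sum_k\omega_2(V(x(k)))<\infty$ along every solution, by \eqref{eq:tau}. The bounds in Lemma~\ref{l:growth} satisfy $r_{k+1}\le r_k\big(1+B\omega_2(V(x(k)))\big)$, so they remain bounded. Lemma~\ref{l:local} gives $(R_q)$.

If \eqref{eq:sum} fails, then \eqref{eq:tau} and the subadditivity of $\omega_2$ give $S_{e_i}(k)\to\infty$ for some $i$. Lemma~\ref{l:escape} provides a counterexample in $\cG(\omega,0)\subset\cG(\omega,q)$.

Now let $q>1/2$. The classes grow with $q$ and $\omega$, so we may assume $q\le1$ and $\omega(t)=t$. Choose $\Lambda\ge2$ with $\Lambda^{2q-1}\lambda\ge1$, and rescale $u$ so that $v_u(k)\ge\Lambda\lambda^k$. Put $\rho_{-1}:=0$ and, for $k\ge0$,
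\[
\rho_k:=\Lambda^k,\qquad z_k:=\rho_k+\rho_k^{1-q}<\rho_{k+2}.
\]
Let $h$ be the piecewise linear interpolant of the values
\[
h(0)=0,\qquad h((-1)^k\rho_k)=(-1)^{k+1}\rho_{k-1},\qquad h((-1)^kz_k)=(-1)^{k+1}\rho_{k+1}.
\]
It is nonincreasing, and its slope at $y$ is at most $\Lambda(1+|y|)^q$ in absolute value. We have $h^2=0$ on $[-\rho_1,\rho_0]$. If $\rho_k<(-1)^ky\le\rho_{k+2}$, then $0\le(-1)^{k+1}h(y)\le\rho_{k+1}$, and so $0\le(-1)^kh^2(y)\le\rho_k$. Hence every orbit of $h$ reaches $0$. The input
\[
G(x):=h(\bar x)-\bar x-2\sat(\bar x)(1+|\bar x|)^q\,V(x)
\]
induces $h$ and belongs to $\cG(\omega,q)$. Start at $x(0)=u+(z_0-\bar u)e$. If $(-1)^k\bar x(k)\ge z_k$, then \eqref{eq:basic} gives
\[
(-1)^{k+1}\bar x(k+1)\ge\rho_{k+1}+(2\rho_k^q-1)v_u(k)
\ge\rho_{k+1}+\Lambda\rho_k^q\lambda^k
\ge\rho_{k+1}+\Lambda\rho_k^{1-q}\ge z_{k+1}.
\]
By induction this solution is unbounded.
\end{proof}

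\begin{rem}
For Lipschitz inputs, \eqref{eq:sum} reads $\sum_k\tau(k)<\infty$. For $\alpha$-H\"older inputs it reads $\sum_k\tau(k)^{\alpha^2}<\infty$. The condition $\sum_k\tau(k)^\alpha<\infty$ already makes the disturbance $d$ summable when $q=0$, but for $\alpha<1$ it is not sufficient. The failure for $q>1/2$ occurs even for the constant matrix $\frac12(\Id+\frac1nee^T)$, for which $v_u(k)=2^{-k}V(u)$.
\end{rem}

Finally we fix the scalar system and ask, as in \cite{LWCS}, for stability on every strongly ergodic network. No uniform continuity along the consensus line is needed here. We only require
\begin{equation}\label{eq:trans}
\sup\{|G(x)-G(\bar xe)|:V(x)\le t\}\to0\qquad\text{as }t\downarrow0 .
\end{equation}

\begin{thm}\label{t:allnet}
Let $h:\R\to\R$ be continuous with an attracting interval $Y$. The following are equivalent.
\begin{itemize}
\item[(a)] The set $Ye$ is GAS for every strongly ergodic $\{P(k)\}$ and every continuous $G$ that induces $h$ and satisfies \eqref{eq:trans}.
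\item[(b)] The map $h$ has a constant margin.
\end{itemize}
If $h$ is globally Lipschitz, the equivalence remains true when (a) is restricted to globally Lipschitz inputs.
\end{thm}

\begin{proof}
Assume (b), with constant $c$. Along any solution, \eqref{eq:d} and \eqref{eq:trans} give $|d(k)|\le c$ from some time $k_1$ on. A compact interval $I\ni\bar x(k_1)$ with $m(I)\ge c$ then contains all later means. Lemma~\ref{l:local} gives (a).

Assume that (b) fails. Let $y^\circ\in Y$ be a fixed point of $h$, and for $\delta\ge0$ set
\[
h_\delta(y):=h(y)+\max\{-\delta,\min\{\delta,h(y)-y^\circ\}\},\qquad
G(x):=h_{V(x)}(\bar x)-\bar x .
\]
This input is continuous, induces $h$, and satisfies \eqref{eq:trans}. It is globally Lipschitz if $h$ is. For a compact interval $K\ni y^\circ$, the image $h_\delta(K)$ is a compact interval that contains $y^\circ$ and grows with $\delta$. In particular,
\[
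R_\delta(K):=\bigcup_{i\ge0}h_\delta^i(K)
\]
is an interval containing $y^\circ$. We construct the network in three steps.

\emph{Step 1: for each $\delta>0$, some $R_\delta(K)$ is unbounded.}
Suppose that $K\supset[y^\circ-2\delta,y^\circ+2\delta]$ and that $R_\delta(K)$ has compact closure $[a,b]$. Then $h_\delta([a,b])\subset[a,b]$. Let $y\in[a,b]$. If $h(y)\ge y^\circ+\delta$, then $h(y)+\delta=h_\delta(y)\le b$. Otherwise $h(y)<y^\circ+\delta\le b-\delta$. Symmetrically $h(y)\ge a+\delta$, so $m([a,b])\ge\delta$. If this happened for all such $K$, then $h$ would have a constant margin.

\emph{Step 2: there are $\delta_j\downarrow0$ and compact intervals $K_j\ni y^\circ$ such that $R_{\delta_j}(K_j)$ is unbounded and contains $K_{j+1}$.}
By Step 1 we can choose $\delta_j\downarrow0$ and $K_j$ with $R_j:=R_{\delta_j}(K_j)$ unbounded. After passing to a subsequence, either all $R_j$ equal $\R$, or all are bounded below, or all are bounded above. In the first case we are done, and the other two are symmetric.

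So let $a_j:=\inf R_j>-\infty$. Then $R_j\supset[y^\circ,\infty)$. Put
\[
K_j':=[y^\circ,b_j],\qquad b_j:=\max\{\max K_j,\ \max h_{\delta_j}([a_j,y^\circ])\}.
\]
Every $y>y^\circ$ is the endpoint of a finite $h_{\delta_j}$-orbit starting in $K_j$. Delete this orbit up to and including its last visit to $[a_j,y^\circ]$, if there is one. What remains starts in $K_j'$. Hence $R_{\delta_j}(K_j')\supset[y^\circ,\infty)\supset K_{j+1}'$, and we replace $K_j$ by $K_j'$.

\emph{Step 3: choice of the network.}
For a positive nonincreasing sequence $\sigma(k)$ define
\[
X_0:=K_1,\qquad X_{k+1}:=h_{\sigma(k)}(X_k),\qquad U_k:=X_0\cup\dots\cup X_k .
\]
For $l\le k$ we have $h_{\sigma(k)}(X_l)\subset h_{\sigma(l)}(X_l)=X_{l+1}$. Hence $h_{\sigma(k)}(U_k)\subset U_{k+1}$.

We choose $\sigma$ in consecutive blocks, $j=1,2,\dots$. Suppose that block $j$ starts at a time $k$ with $K_j\subset U_k$, as is the case for $j=1$, $k=0$. Give $\sigma$ the value $\delta_j$ for the next $M\ge1$ steps. Then
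\[
U_{k+M}\supset\bigcup_{i=0}^M h_{\delta_j}^i(K_j).
\]
The intervals on the right increase to $R_{\delta_j}(K_j)$. So we can fix $M$ such that $U_{k+M}$ contains $K_{j+1}$ and has length at least $j$. The resulting sequence $\sigma$ tends to $0$, and $\bigcup_kX_k$ is unbounded.

Now let
\[
P(k):=\lambda_k\Id+(1-\lambda_k)\tfrac1nee^T,\qquad \lambda_k:=\sigma(k+1)/\sigma(k).
\]
These matrices preserve the mean, and $\tau(k)=\sigma(k)/\sigma(0)\to0$. Fix $u$ with $\bar u=0$ and $V(u)=\sigma(0)$. The solutions starting at $u+te$, $t\in K_1$, satisfy $V(x(k))=\sigma(k)$ and $\bar x(k+1)=h_{\sigma(k)}(\bar x(k))$. Their means at time $k$ fill $X_k$, so they are not uniformly bounded. By Lemma~\ref{l:local}(ii), some solution of \eqref{eq:sys} is unbounded. Thus (a) fails.
\end{proof}

\subsection{Switched Systems}

Let $\cP$ be a compact set of row stochastic matrices, and let $P(k)$ switch arbitrarily within $\cP$. As in \cite{LWCS}, we call $\cP$ \emph{uniformly ergodic} if every sequence in $\cP^\N$ is strongly ergodic. Under a mild regularity assumption, stability is then decided by the scalar inequalities \eqref{eq:sign} alone.

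\begin{cor}\label{c:switch}
Let $\cP$ be compact and uniformly ergodic. Let $G\in\cG(\omega,1/2)$, where
\begin{equation}\label{eq:dini}
\int_0^1\frac{\omega(\omega(t))}{t}\,dt<\infty ,
\end{equation}
and let $Y$ be a compact invariant interval of $h$. Then $Ye$ is GAS for all switching sequences if and only if \eqref{eq:sign} holds. In that case stability is uniform in the switching sequence, and convergence is uniform over all switching sequences and over compact sets of initial states.
\end{cor}

\begin{proof}
Necessity follows from Lemma~\ref{l:scalar}, applied to the solutions on the consensus line.

For sufficiency, the sets of sequences with $\tau(k)<1/2$ form an increasing open cover of the compact space $\cP^\N$. So there is $M$ such that every product of $M$ matrices from $\cP$ at least halves $V$. Hence $\tau(k)\le2^{-\lfloor k/M\rfloor}$ for every sequence. Condition \eqref{eq:dini} is equivalent to $\sum_j\omega_2(2^{-j})<\infty$, so \eqref{eq:sum} holds. Lemma~\ref{l:scalar} and Theorem~\ref{t:nodrift} show that $Ye$ is GAS.

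The sets $N$ in Lemma~\ref{l:local}(i) do not depend on the sequence, which gives uniform stability. For compact $K\subset\R^n$, the conditions $x(k)\in N$ define an increasing open cover of $\cP^\N\times K$. One of them therefore holds on the whole product, which gives uniform convergence.
\end{proof}

All H\"older moduli satisfy \eqref{eq:dini}. If the integral diverges, Theorem~\ref{t:nodrift} gives a counterexample with $\cP=\{\frac12(\Id+\frac1nee^T)\}$.

\section{Optimised Consensus}

The speed advisory system described in \cite{LWCS} minimises a sum $F=f_1+\dots+f_n$ of private costs by the iteration
\begin{equation}\label{eq:opt}
x(k+1)=P(k)x(k)-\mu\sum_{i=1}^nf_i'(x_i(k))\,e .
\end{equation}
Its scalar system is centralised gradient descent, $h(y)=y-\mu F'(y)$. Convergence is obtained in \cite{LWCS} for strongly convex costs with Lipschitz derivatives and step sizes that make $h$ a strict contraction.

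Suppose only that each $f_i'$ is globally Lipschitz or globally H\"older, and that the network is exponentially ergodic. Theorem~\ref{t:nodrift} then gives an exact statement: \emph{all solutions of \eqref{eq:opt} converge to $y^*e$ if and only if centralised gradient descent with the same step size converges to $y^*$ from every starting point.} No convexity is required, and distributing the algorithm does not reduce the set of admissible step sizes.

On slower networks this equivalence can fail, even for smooth and strongly convex costs. The following example exhibits the critical rate of Corollary~\ref{c:power} within the family \eqref{eq:opt}. Take
\[
n=3,\qquad \mu=\tfrac13,\qquad f_i(y)=y^2-\tfrac12\log(1+y^2),
\]
so that $1\le f_i''\le17/8$. Then
\[
G(x)=-2\bar x+\frac13\sum_{i=1}^3\frac{x_i}{1+x_i^2},\qquad h(y)=-\frac{y^3}{1+y^2}.
\]
The input is globally Lipschitz and $\{0\}$ is attracting, but (D) fails. Since $m([-r,r])=r/(1+r^2)$, the map $h$ has margin $(1+r)^{-1}$. By Corollary~\ref{c:power} with $\alpha=p=1$, the origin is GAS on every network with $\tau(k)=o(k^{-1/2})$.

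Now let $\lambda_k=\sqrt{(k+1)/(k+2)}$, and let the first two rows of $P(k)$ be
\[
\tfrac12(1+\lambda_k,\ 1-\lambda_k,\ 0),\qquad \tfrac12(1-\lambda_k,\ 1+\lambda_k,\ 0).
\]
The third row repeats the first for even $k$ and the second for odd $k$. Then $\tau(k)=(k+1)^{-1/2}$, and for $u=(-3,3,3)^T$,
\[
\Phi(k)u=\frac{3}{\sqrt{k+1}}\,\big(-1,\ 1,\ (-1)^k\big)^T .
\]
Start at $x(0)=u+6e$ and put $w_k=(-1)^k\bar x(k)$. Then $w_0=7$, $V(x(k))\le6$, and
\[
w_{k+1}\ge w_k+\frac1{\sqrt{k+1}}+\frac1{\sqrt{k+2}}-\max_i\frac{|x_i(k)|}{1+x_i(k)^2}.
\]
If $w_k\ge6+\sqrt{k+1}$, then $|x_i(k)|\ge\sqrt{k+1}$ for all $i$, and therefore
\[
w_{k+1}\ge w_k+\frac1{\sqrt{k+2}}\ge6+\sqrt{k+2}.
\]
By induction the solution is unbounded. The agents approach agreement while their common value oscillates with growing amplitude. So for this fixed optimisation problem, $o(k^{-1/2})$ cannot be replaced by $O(k^{-1/2})$.

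\section{Conclusion}

For inputs with a prescribed modulus and margin, condition \eqref{eq:crit} describes exactly the strongly ergodic networks on which global stability always passes from the Lur'e system to the consensus system. Without a margin the exact condition is \eqref{eq:sum}. For a fixed scalar system and inputs satisfying \eqref{eq:trans}, a constant margin is exactly what is needed to cover all strongly ergodic networks. In particular, the drift condition of \cite{LWCS} can be dropped on exponentially ergodic networks, but not on general strongly ergodic ones. The arguments use the order of the real line and do not address agents with vector-valued states.

\end{document}
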